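# Smooth Noisy Max Has a Sharp Threshold at $4^{\varepsilon/\beta}$ Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth Noisy Max (SNM) selects one of $m$ outcomes by perturbing each utility with independent noise proportional to the $\beta$-smooth sensitivity. We ask which noise distribution is best for it, and how many outcomes that distribution can support. The answer is a phase transition at $m=4^{\varepsilon/\beta}$. Below this point, an explicit distribution gives pure differential privacy and error logarithmic in $m$, and it is asymptotically optimal, including the leading constant. Earlier valid analyses covered $m=O(\varepsilon/\beta)$. Above this point, every distribution that gives pure privacy has error at least polynomial in $m$, and the optimum is $\exp(\Theta(\log^2m))$ for fixed $\varepsilon$ and $\beta$. Approximate privacy has the same threshold, and we determine the exact error exponent when $\delta\to0$ and $\delta=m^{-o(1)}$. In particular, the published privacy theorem for SNM fails for large outcome sets.

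## 1. Introduction

Report-noisy-max is the standard form of differentially private (DP) selection. With noise proportional to the global sensitivity, it includes the exponential mechanism [1] and permute-and-flip [2], [3]. Its privacy does not depend on the number of outcomes.

Chaves et al. [4] propose Smooth Noisy Max, which scales the noise by the smooth sensitivity of Nissim et al. [5]. They state that any one-dimensional admissible distribution makes it private, again for any number of outcomes, and they suggest choosing a distribution by its variance. However, one record can now rescale all $m$ noise variables together, and the identity of the winner can reveal that change. We quantify this effect for every noise distribution at once.

***Problem Statement.*** Fix $m,\varepsilon,\delta,\beta$. Among the noise densities that make SNM $(\varepsilon,\delta)$-DP for every utility function with $m$ outcomes, we seek the smallest worst-case median error $K^*$, in units of smooth sensitivity. The density may depend on all four parameters and need not be symmetric or unimodal.

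***Contributions.*** Put $q=m^{\beta/(2\varepsilon)}$, so that $q=2$ means $m=4^{\varepsilon/\beta}$, and put $\Lambda=\ln\min\{m,\varepsilon/\delta\}$. Our asymptotic results hold as $\Lambda\to\infty$ with $q$ bounded away from 2.

i) For $q<2$, we construct a pure-DP noise distribution and prove it optimal:
$$K^*\sim\frac{4(q-1)}{\beta(2-q)}.$$

ii) For $q>2$, we prove $K^*=\frac{\ln m}{\varepsilon}\,q^{\Theta(\Lambda)}$. The exponent is $(1+o(1))\Lambda$ when $\Lambda=o(\ln m)$.

iii) We deduce that none of the three distributions proposed in [4] has its stated guarantee for all $m$.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 gives the distributions and the main theorem. Section 5 applies them to the setting of [4], and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

Databases are multisets, and neighbors differ by one record. A utility function $u$ assigns to each database $\mathbf x$ a vector $u(\mathbf x)\in\mathbb R^m$.

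**Definition 2.1 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathbf x)\in A]\le e^\varepsilon\Pr[\mathcal A(\mathbf y)\in A]+\delta$ for all neighbors $\mathbf x,\mathbf y$ and all sets $A$. The case $\delta=0$ is called pure.

**Definition 2.2 (Smooth sensitivity [5], [4]).** Let $LS(\mathbf x)$ be the supremum of $\|u(\mathbf x)-u(\mathbf y)\|_\infty$ over neighbors $\mathbf y$ of $\mathbf x$. The $\beta$-smooth sensitivity is
$$S(\mathbf x)=\sup_{\mathbf y}e^{-\beta\,\mathrm{dist}(\mathbf x,\mathbf y)}LS(\mathbf y).$$

We consider utilities with $0<S<\infty$. Note that $S\ge LS$, and that $S$ changes by a factor of at most $e^\beta$ between neighbors. Throughout, $m\ge2$, $0\le\delta<\varepsilon\le1$, $\beta>0$, and
$$L=\ln m,\qquad \gamma=\varepsilon/\beta,\qquad q=e^{L/(2\gamma)},\qquad \Lambda=\min\{L,\ln(\varepsilon/\delta)\}.$$
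Thus $\Lambda=L$ under pure privacy. A density $f$ has distribution function $F$, tail $\bar F=1-F$, and hazard rate $f/\bar F$.

**Lemma 2.3 (Harris's inequality [6]).** If $U$ is a bounded nonincreasing function and $V$ is an integrable nondecreasing function of the same independent real random variables, then $\mathbb E[UV]\le\mathbb E[U]\,\mathbb E[V]$.

## 3. Private Selection

***Smooth Noisy Max.*** Absorbing constant factors into the density $f$, the algorithm of [4] is
$$\mathrm{SNM}_f(\mathbf x)=\arg\max_r\{u(\mathbf x)_r+S(\mathbf x)Z_r\},\qquad Z_1,\dots,Z_m\ \text{i.i.d. with density } f.$$
Theorem 4.2 of [4] asserts privacy for all $m$ whenever the noise is admissible in dimension one. Its proof conditions on the scaled noises of the other $m-1$ outcomes and gives them the same law on both databases. These laws differ when $S(\mathbf x)\ne S(\mathbf y)$.

***Smooth Private Selection.*** The closest earlier result is due to Yamamoto and Shibuya [7], who study the same algorithm. They pay for rescaling each coordinate separately, which requires $m=O(\varepsilon/\beta)$. The same restriction arises in the analyses that release the whole noisy vector [5], [8].

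***Other selection mechanisms.*** Liu and Talwar [9] obtain approximate-DP selection with smooth sensitivity, for $\delta<1/m$, through their framework of private candidates. Local dampening [10] and approximate inverse sensitivity [11] transform the utilities and then run the exponential mechanism. These algorithms are not of the form $\mathrm{SNM}_f$. Antonova et al. [12] show that noisy max can lose privacy when the noise scale varies between outcomes, which is a different obstruction from ours.

***Noise design.*** Bun and Steinke [13] and Hladík and Tětek [14] design distributions for numerical queries. From [14] we borrow the idea of interpolating between neighbors and bounding shift and dilation together. Our second distribution resembles the arsinh-normal distribution of [13]. Controlling a perturbed maximum through the hazard rate comes from online learning [15].

## 4. Optimal Noise for Smooth Noisy Max

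**Definition 4.1.** A density $f$ is *valid* if $\mathrm{SNM}_f$ is $(\varepsilon,\delta)$-DP for every utility function with $m$ outcomes. The error $\xi$ is the largest utility minus the utility of the output. Let $K(f)$ be the infimum of those $K$ with $\Pr[\xi>KS(\mathbf x)]\le1/2$ for all $u$ and $\mathbf x$. Let $K^*$ be the infimum of $K(f)$ over valid $f$.

We first eliminate the databases. Write $P_A(v)=\Pr[\arg\max_r(v_r+Z_r)\in A]$. Call $v,v'\in\mathbb R^m$ *adjacent* if, possibly after swapping them, $\|v'-e^\lambda v\|_\infty\le1$ for some $\lambda\in[0,\beta]$.

**Lemma 4.2.** A density is valid if and only if $P_A(v)\le e^\varepsilon P_A(v')+\delta$ for all $A$ and all adjacent $v,v'$.

*Proof.* If neighbors satisfy $S(\mathbf x)=e^\lambda S(\mathbf y)$ with $\lambda\ge0$, then $u(\mathbf x)/S(\mathbf x)$ and $u(\mathbf y)/S(\mathbf y)$ are adjacent. This proves sufficiency.

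Conversely, given $v,v',\lambda$, let $u$ equal $e^\lambda(v+\mathbf e_1)$, $e^\lambda v$, $v'$ and $v'+\mathbf e_1$ on databases of size at most 1, exactly 2, exactly 3 and at least 4, respectively. Then $S=e^\lambda$ at size 2 and $S=1$ at size 3. The normalized utilities at these sizes are $v$ and $v'$. ∎

The sufficiency argument also applies to any $\beta$-smooth upper bound on $LS$. Hence so do the next two theorems.

### 4.1. Privacy Guarantees

For $1<p<2$, define
$$H(p)=\frac{4(p-1)}{\beta(2-p)},\qquad\text{the solution of}\quad\frac{2+\beta H}{2+\beta H/2}=p.\tag{1}$$

**Theorem 4.3 (Below the threshold).** Suppose $\beta\le\varepsilon/6$ and $m<4^{\varepsilon/\beta-3}$. Put $a=\varepsilon-3\beta$ and $H=H(m^{\beta/(2a)})$. Let $f$ be the density on $[0,\infty)$ with hazard rate
$$\frac{f(z)}{\bar F(z)}=\frac{a}{2+\beta\max\{z,H-z\}}.$$
Then $\mathrm{SNM}_f$ is $(\varepsilon,0)$-DP, and
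$$\mathbb E\big[(\xi/S(\mathbf x)-H)_+\big]\le\frac{2+\beta H}{a-\beta}.$$

*Proof.* See Appendix A.1.

As $\beta\to0$, this noise becomes exponential with rate $\varepsilon/2$, which is the noise of permute-and-flip [3].

**Theorem 4.4 (Any number of outcomes).** Suppose $\Lambda$ exceeds a suitable absolute constant. Put $T=\Lambda+4\ln\Lambda$ and $a=\varepsilon/(T+1)$. Then the distribution
$$F(z)=\exp(-e^{-\varphi(z)}),\qquad\varphi(z)=\frac L2+\frac a\beta\,\mathrm{sgn}(z)\ln(1+\beta|z|),$$
is valid, and $K(f)\le\frac2\beta\exp\frac{\beta(L+4)}{2a}$.

*Proof.* See Appendix A.2.

### 4.2. Utility Analysis

**Theorem 4.5 (Main theorem).** Fix $\eta\in(0,1)$. The following hold as $\Lambda\to\infty$, uniformly in the remaining parameters.

(i) If $q\le2-\eta$, then $K^*=(1+o(1))H(q)$. The pure-DP noise of Theorem 4.3 attains this value, and its expected error obeys the same upper bound.

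(ii) If $q\ge2+\eta$, write $K^*=(L/\varepsilon)\,q^E$ and $d=\min\{\Lambda,L/4\}$. Then
$$(1-o(1))\,d\,(1-2d/L)\le E\le(1+o(1))\Lambda.$$
In particular, $E\ge(1/8-o(1))\Lambda$ always, and $E\sim\Lambda$ when $\Lambda=o(L)$.

*Proof.* The lower bounds are proved in Appendix B.

In case (i), $\gamma\ge L/\ln4\to\infty$, so $m^{\beta/(2(\varepsilon-3\beta))}=q^{1+o(1)}$ and Theorem 4.3 applies. Uniformly for $1<q\le2-\eta$,
$$H(q^{1+o(1)})=(1+o(1))H(q).\tag2$$
Since $H\ge2L/a$, we have $(2+\beta H)/(a-\beta)=o(H)$. This bounds the expected error, and Markov's inequality bounds the median.

In case (ii), apply Theorem 4.4 and note that $1/\beta\le L/\varepsilon$. ∎

The base 4 has a simple explanation. Suppose the noise quantiles between the median and $1-1/m$ fill an interval $[0,H]$. By varying the size of a group of tied outcomes, an adversary can place the group's largest noise anywhere in that interval. A rescaling moves a point $z$ by about $\beta\max\{z,H-z\}$ relative to the farther endpoint, and this caps the hazard rate at $z$. The total hazard, which is about $\ln m$, is then at most
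$$\int_0^H\frac{\varepsilon\,dz}{\beta\max\{z,H-z\}}=\frac\varepsilon\beta\ln4,$$
whatever the value of $H$. The only way around this limit is to spread the quantiles over many scales.

**Corollary 4.6.** Fix $\varepsilon$ and $\eta$, and let $\delta=0$. If $q\le2-\eta$, then $K^*=\Theta(\log m)$. If $q\ge2+\eta$, then $K^*\ge m^{(\ln2)/8-o(1)}$. For fixed $\beta$, $K^*=\exp(\Theta(\log^2m))$.

The threshold is specific to SNM. Following the approach of [10], [11], let $g_r=\max_jv_j-v_r$ and choose $r$ with probability proportional to $(2+\beta g_r)^{-\gamma/2}$. By (3) below, each weight changes by a factor of at most $e^{\varepsilon/2}$ between adjacent vectors, so this rule is $(\varepsilon,0)$-DP. A union bound gives median error at most $2(q^8-1)/\beta$, which is $O(L/\varepsilon)$ for every bounded $q$.

## 5. Application — The Published Noise Distributions

Chaves et al. use Student's T noise for pure privacy, and Laplace and Laplace log-normal noise for approximate privacy. Their calibrations do not depend on $m$.

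**Corollary 5.1.** Fix $\varepsilon,\delta,\beta$ and a density $f$. In each of the following cases, $f$ is invalid for all sufficiently large $m$:

(i) $\delta=0$, and $f$ has a finite absolute moment of some positive order;

(ii) $\delta/\varepsilon$ is below a suitable absolute constant, and all moments of $f$ are finite.

*Proof.* We have $\xi/S\le2\max_r|Z_r|$, so a finite moment of order $k$ gives $K(f)=O(m^{1/k})$. Once $q\ge3$ and $\Lambda$ exceeds an absolute constant, Theorem 4.5 gives $K^*\ge q^{\Lambda/9}=m^{\beta\Lambda/(18\varepsilon)}$. In case (i) this exponent is unbounded. In case (ii) it is bounded away from zero, and $k$ is arbitrary. ∎

Case (i) covers Student's T, and case (ii) covers the other two distributions. Thus Theorem 4.2 of [4] and its three corollaries on these distributions are false as stated. The result is asymptotic and does not decide the privacy of the particular experiments in [4].

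For Laplace noise, [4] takes $\beta=\varepsilon/(2\ln(2/\delta))$. At this value the threshold is $m=(2/\delta)^{\ln16}$, and Theorem 4.5(ii) gives the rate far above it.

**Corollary 5.2.** Fix $\varepsilon$ and let $\beta=\varepsilon/(2\ln(2/\delta))$. If $\delta\to0$ and $\ln(1/\delta)=o(\ln m)$, then $K^*=m^{1/4+o(1)}$.

Below the threshold, changing the noise repairs the algorithm at little cost. Take $\varepsilon=1$ and the value of $\beta$ prescribed for $\delta=10^{-5}$. Theorem 4.3 gives *pure* privacy for up to $7\cdot10^{12}$ outcomes. For $m=10^6$ the expected error is at most $66\,S(\mathbf x)$, compared with the bound of about $59\,S(\mathbf x)$ claimed in [4]. At the same $\beta$, the analysis of [7], with its density proportional to $1/(1+z^4)$, covers fewer than ten outcomes.

## 6. Conclusion

With the right noise, Smooth Noisy Max is private and has logarithmic error for exponentially more outcomes than earlier valid analyses allowed. The limit is $4^{(1+o(1))\varepsilon/\beta}$ outcomes.

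We have not determined the behavior in the critical window $q\to2$. Above the threshold with $\delta\le m^{-\Omega(1)}$, our bounds on the error exponent differ by a factor of at most 8.

## Appendix A. Privacy Proofs

Join adjacent vectors by the path $v(t)=e^{\lambda t}v+te^{\lambda(t-1)}(v'-e^\lambda v)$, for $0\le t\le1$. Since $\|\dot v(t)-\lambda v(t)\|_\infty\le1$,
$$|\dot v_i-\dot v_j|\le2+\beta|v_i-v_j|.\tag3$$
We have $P_i=\int f(z)\prod_{j\ne i}F(z+v_i-v_j)\,dz$. Both of our densities are bounded, so $P_i$ is Lipschitz in $t$ and we may differentiate under the integral. Writing $z_k=y-v_k$, we get
$$|\dot P_i|\le\sum_{j\ne i}\int(2+\beta|z_i-z_j|)\,f(z_i)f(z_j)\prod_{k\ne i,j}F(z_k)\,dy.\tag4$$

### A.1. Proof of Theorem 4.3

Integrating the hazard rate and using (1) gives $\bar F(H)=1/m$. For $z\ge H$, we have $\bar F(z)=\frac1m\big(\frac{2+\beta z}{2+\beta H}\big)^{-a/\beta}$. Hence
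$$\mathbb E\big(\max_rZ_r-H\big)_+\le m\int_H^\infty\bar F(z)\,dz=\frac{2+\beta H}{a-\beta}.\tag5$$
The noise is nonnegative, so $\xi/S\le\max_rZ_r$. This proves the error bound.

For $z_i,z_j\ge0$ we have $|z_i-z_j|\le\max\{z_i,H-z_i\}+(z_j-H)_+$. Therefore
$$(2+\beta|z_i-z_j|)f(z_i)\le a\bar F(z_i)\Big(1+\frac{\beta(z_j-H)_+}{2+\beta H/2}\Big).$$
Put
$$M=\max_{j\ne i}(v_j+Z_j),\qquad V=\frac{\beta(\max_{j\ne i}Z_j-H)_+}{2+\beta H/2}.$$
The factor $f(z_j)\prod_{k\ne i,j}F(z_k)$ in (4) is the joint density of $M$ and the index attaining it. Also, $P_i=\mathbb E\bar F(M-v_i)$. By Lemma 2.3 and (5),
$$|\dot P_i|\le a\,\mathbb E\big[\bar F(M-v_i)(1+V)\big]\le aP_i\Big(1+\frac{2\beta}{a-\beta}\Big)\le(a+3\beta)P_i=\varepsilon P_i,$$
where we used $a\ge3\beta$. Integrating over $t$ proves pure privacy. ∎

### A.2. Proof of Theorem 4.4

Let $\nu_j(y)=e^{-\varphi(z_j)}$ and $X(y)=\sum_j\nu_j(y)$. The function $X$ decreases from $\infty$ to $0$, and $\prod_jF(z_j)=e^{-X}$. Since $\varphi'(z)=a/(1+\beta|z|)$,
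$$2+\beta|z_i-z_j|\le\frac a{\varphi'(z_i)}+\frac a{\varphi'(z_j)}.$$
Moreover, $f(z_j)=\varphi'(z_j)\nu_jF(z_j)=-\nu_j'F(z_j)$. Thus
$$P_i=\int-\nu_i'\,e^{-X}dy,\qquad\text{and, by (4),}\qquad|\dot P_i|\le a\int-(\nu_iX)'\,e^{-X}dy.$$
Integrate both by parts. The boundary terms vanish because $0\le\nu_i\le X$. Regarding $\nu_i$ as a function $\nu_i[X]$ of a standard exponential variable $X$, we obtain
$$P_i=\mathbb E\,\nu_i[X],\qquad|\dot P_i|\le a\,\mathbb E\big[X\nu_i[X]\big]\le aTP_i+a\,\mathbb E\big[X\nu_i[X];X>T\big].\tag6$$
For large $\Lambda$, our choice of $T$ gives $\mathbb E[X^3;X>T]\le e^{-\Lambda-1}$.

*Case $\Lambda=\ln(\varepsilon/\delta)$.* Put $c=\delta/(e^\varepsilon-1)\ge e^{-\Lambda}/2$. Sum (6) over $i\in A$ and use $\sum_{i\in A}\nu_i\le X$. This gives
$$|\dot P_A|\le a(TP_A+c)\le\varepsilon(P_A+c).$$
So $P_A+c$ changes by a factor of at most $e^\varepsilon$ along the path, which is exactly $(\varepsilon,\delta)$-DP.

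*Case $\Lambda=L$.* At a fixed time $t$, translate $v$ so that $\max_jv_j=0$. Then $e^{-\varphi(y)}\le X(y)\le me^{-\varphi(y)}$. For $x\ge1$, the two points where $X=x$ and $X=1$ therefore lie in
$$[\varphi^{-1}(-\ln x),\ \varphi^{-1}(L+\ln x)].$$
This interval is centered at zero. Since $\varphi'$ is even and decreasing in $|z|$, the function $\varphi$ increases by at most $L+2\ln x$ on any translate of it. Hence $\nu_i[x]\le mx^2\nu_i[1]$.

Since $\nu_i[\cdot]$ is increasing, $P_i\ge\nu_i[1]/e$. The last term of (6) is thus at most $am\,\nu_i[1]e^{-L-1}\le aP_i$. So $|\dot P_i|\le\varepsilon P_i$, which gives pure privacy.

*Error.* Put $z_0=\varphi^{-1}(L+2)=-\varphi^{-1}(-2)$. Except with probability $e^{-2}+\exp(-e^2)<1/2$, every noise is at most $z_0$ and the noise of a fixed best outcome is at least $-z_0$. Thus $K(f)\le2z_0\le\frac2\beta\exp\frac{\beta(L+4)}{2a}$. ∎

## Appendix B. Utility Proofs

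Let $f$ be any valid density, let $K=K(f)$, and let $\Lambda$ be large. For a *level* $\ell\in\mathbb R$, let $Q(\ell)$ be the least point with $F(Q(\ell))=\exp(-e^{-\ell})$. The function $Q$ is strictly increasing. The maximum of $k$ noises is at most $Q(\ell)$ with probability $\exp(-ke^{-\ell})$.

All intervals of levels below lie in $J_0=[2,L-\ln L-2]$. An interval $I$ has *length* $|I|$ and *width* $W(I)=Q(\max I)-Q(\min I)$. For intervals $I,B$ with disjoint interiors, let $\mathrm{near}(I,B)$ and $\mathrm{far}(I,B)$ be the smallest and largest distances between a point of $Q(I)$ and a point of $Q(B)$. Put $r(I,B)=\ln(\mathrm{far}/\mathrm{near})\in[0,\infty]$.

### B.1. Constraints on the quantiles

**Lemma B.1.** $W(J_0)\le K$.

*Proof.* Otherwise, choose $g$ with $K<g<Q(L-2)-Q(2)$, and let one outcome lead all others by $g$. It can win only if its noise exceeds $Q(2)$ or all other noises are below $Q(L-2)$. This has probability at most $e^{-2}+\exp(-e^2/2)<1/2$, contradicting $K<g$. ∎

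**Lemma B.2.** Let $0<d\le\Lambda$ and $I=[s,s+d]$.

(a) Every interval $J$ of length at least 10 has $W(J)\ge|J|/(4\varepsilon)$.

(b) If $B$ lies above or below $I$, then
$$d(1-e^{-|B|})\le\frac{\varepsilon}{\ln(1+\beta)}\ln\frac{2+\beta\,\mathrm{far}(I,B)}{2+\beta\,\mathrm{near}(I,B)}+4.$$

(c) Under the same assumption, $d(1-e^{-|B|})\le\gamma\,r(I,B)+4$.

(d) If $0<h<d$, and $B,C$ lie both above or both below $I$, then
$$h(1-e^{-|B|})+(d-h)(1-e^{-|C|})\le\gamma\max\{r([s,s+h],B),\,r(I,C)\}+4.$$

*Proof.* Write $B=[b,b']$ and $C=[c,c']$, and let $0<h\le d$. Form three groups of outcomes, with sizes $\lceil e^s\rceil$, $\lceil he^b\rceil$, $\lceil(d-h)e^c\rceil$ and utilities $0,-g_B,-g_C$. For parts (a)–(c) we take $h=d$, so the third group is empty and conditions on it are omitted.

The groups contain at most $m$ outcomes in total. The inequality of Lemma 4.2 passes to fewer outcomes: pad $v$ and $v'$ with entries $-N$ and $-e^\lambda N$, and let $N\to\infty$.

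Let $P$ be the probability that the first group wins, and put $\psi=\ln(P+e^{-d})$. Since $e^{-d}(e^\varepsilon-1)\ge\delta$, each step between adjacent vectors changes $\psi$ by at most $\varepsilon$. Let $M_1,M_2,M_3$ be the largest noises in the three groups.

Call the gaps *favorable* if $g_B\ge Q(b')-Q(s)$ and $g_C\ge Q(c')-Q(s)$. The first group then wins whenever $M_1>Q(s)$, $M_2\le Q(b')$ and $M_3\le Q(c')$. Allowing for the rounding of the group sizes,
$$P\ge(1-e^{-1})\exp\big(-he^{-|B|}-(d-h)e^{-|C|}-2e^{-2}\big).$$

Call the gaps *unfavorable* if $g_B\le Q(b)-Q(s+h)$ and $g_C\le Q(c)-Q(s+d)$. The first group can then win only if one of the following holds:

- $M_1>Q(s+d)$;
- $M_3\le Q(c)$, and either $M_1>Q(s+h)$ or $M_2\le Q(b)$.

By independence, $P\le2e^{-d}+e^{-(d-h)}\cdot3e^{-h}=5e^{-d}$.

Consequently, if $n$ steps connect favorable gaps to unfavorable gaps, then
$$h(1-e^{-|B|})+(d-h)(1-e^{-|C|})\le\varepsilon n+3.$$
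It remains to count steps. Rounding up their number costs at most $\varepsilon\le1$.

For (c) and (d), each step multiplies all gaps by a factor of up to $e^\beta$. If the intervals lie above $I$, start with equality in the unfavorable conditions. If they lie below, start with equality in the favorable conditions. Dilating by the larger of the ratios far/near reaches the other set of conditions.

For (b), one step can increase $|g_B|$ to any value up to $e^\beta|g_B|+2$. It can therefore multiply $2+\beta|g_B|$ by any factor in $[1,1+\beta]$.

For (a), take $d=10$ and $B=I$. The gap must move from $-W(I)$ to $W(I)$, and one step can move it by 2. Hence $10(1-e^{-10})\le\varepsilon W(I)+4$, so $W(I)\ge5/\varepsilon$. Sum this over $\lfloor|J|/10\rfloor$ consecutive intervals. ∎

### B.2. Lower bound in Theorem 4.5(i)

We may assume $K\le H(q)$, and $H(q)\le4L/(\eta\varepsilon)$. Note that $\beta\to0$. Put $d=\sqrt\Lambda$ and $w=d^{1/3}$.

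By Lemma B.1 and averaging, the top $L/w$ levels of $J_0$ contain an interval $B_+$ of length $w$ and width $O_\eta(w^2/\varepsilon)=o(d/\varepsilon)$. The bottom $L/w$ levels contain a similar interval $B_-$. Let $J=[j_-,j_+]$ be the interval between them, so $|J|=(1-o(1))L$. Split it into
$$J^-=\{\ell\in J:Q(\ell)\le(Q(j_-)+Q(j_+))/2\},\qquad J^+=J\setminus J^-.\tag7$$

Apply Lemma B.2(b) to $B_+$ and any $[s,s+d]\subseteq J^-$. The width of $B_+$ contributes at most $\beta W(B_+)/2$ to the logarithm, and hence $o(d)$ to the bound. So
$$(1-o(1))\,d\le\gamma\ln\frac{2+\beta(Q(j_+)-Q(s))}{2+\beta(Q(j_+)-Q(s+d))}.$$
Summing over consecutive blocks gives
$$(1-o(1))(|J^-|-d)\le\gamma\ln\frac{2+\beta W(J)}{2+\beta W(J)/2}\le\gamma\ln\frac{2+\beta K}{2+\beta K/2}.$$
The same bound holds for $J^+$, using $B_-$. Adding the two yields $\frac{2+\beta K}{2+\beta K/2}\ge q^{1-o(1)}$. By (1) and (2), $K\ge(1-o(1))H(q)$. ∎

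### B.3. Lower bound in Theorem 4.5(ii)

Here $\gamma<L$ and $d=\min\{\Lambda,L/4\}\to\infty$. Note that $d(1-2d/L)\ln q=(d/\gamma)(L/2-d)$. Fix $\kappa\in(0,1/2)$, and suppose for contradiction that
$$\ln(\varepsilon K/L)\le(1-2\kappa)(d/\gamma)(L/2-d).\tag8$$
Choose $\sigma>0$ small in terms of $\kappa$ and $\eta$, and then take $\Lambda$ large. Constants in $O(\cdot)$ are absolute. Put
$$\tau=(1-\kappa)(L/2-d)\ge L/8,\qquad t=\sigma d/\gamma,\qquad w=\ln(1/\sigma).$$
We will prove
$$L\le2\max\{\gamma\ln2,\ d+\tau\}+O(\sigma L).\tag9$$
This is impossible for small $\sigma$, because $2\gamma\ln2\le L\ln2/\ln(2+\eta)$ and $2(d+\tau)\le(1-\kappa/2)L$.

We use the following elementary bound. For nondecreasing $g$ and $0<h\le\ell'-\ell$,
$$\int_\ell^{\ell'-h}\big(g(s+h)-g(s)\big)\,ds\le h\big(g(\ell')-g(\ell)\big).\tag{10}$$

**Step 1: extracting a core.** The *flanks* of an interval are the two adjoining intervals of length $w$. Start with $J$ equal to $J_0$ shortened by $w$ at both ends. While $|J|\ge d+3\sigma L$ and some flank $B$ has $W(J\cup B)>e^{\sigma t}W(J)$, *discard* that flank and shorten $J$ by $w$ on that side.

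Let $J=[j_-,j_+]$ be the final interval, with flanks $B_-$ and $B_+$. Its length is at least $d+2\sigma L$, so Lemma B.2(a) gives $W(J)\ge\sigma L/(2\varepsilon)$. By Lemma B.1 and (8), for large $\Lambda$,
$$\ln\frac{W(J_0)}{W(J)}\le\ln\frac{\varepsilon K}L+\ln\frac2\sigma\le\frac{d\tau}\gamma.\tag{11}$$

**Step 2: the levels outside the core.** Across each discarded interval above $J$, the function $\ln(Q(\ell)-Q(j_-))$ increases by more than $\sigma t$. Indeed, this held with the lower endpoint in use when the interval was discarded, and raising that endpoint only increases the ratio.

Skip $B_+$ and the next $\lceil\ln(1+\sigma^{-3})/(\sigma t)\rceil$ discarded intervals, or all of them if there are fewer. The skipped length is at most $\sigma L$, because $1/t\le L/(\sigma d)$ and $d\to\infty$. Let the remaining levels above $J$ have total length $\theta\tau$, so $0\le\theta\le8$.

Suppose $\theta>0$. The remaining levels satisfy
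$$Q(\ell)-Q(j_+)\ge\sigma^{-3}W(J).\tag{12}$$
By (11), the function $\ln(Q(\ell)-Q(j_+))$ increases by at most $d\tau/\gamma$ on them. Divide them into $\lceil\tau/(\sigma(1-\sigma))\rceil$ intervals of equal length. On one of these, $C=[c,c']$, the increase is at most $(1-\sigma)t$. Its length satisfies
$$1-e^{-|C|}\ge\sigma(\theta-O(\sigma)).\tag{13}$$

For $[s,s+d]\subseteq J$, it follows that
$$r([s,s+d],C)\le(1-\sigma)t+\ln\frac{Q(c)-Q(s)}{Q(c)-Q(s+d)}.$$
By (10) and (12), the last term has integral at most $d\sigma^3$ over $s\in[j_-,j_+-d]$. By Markov's inequality,
$$r([s,s+d],C)\le t\tag{14}$$
for all such $s$ outside a set of measure at most $d\sigma^3/(\sigma t)=\sigma\gamma\le\sigma L$.

Since $|J|\ge d+2\sigma L$, some $s$ satisfies (14). Lemma B.2(c) and (13) then give $\theta\le1+O(\sigma)$.

Put $\theta_+=\min\{\theta,1\}$, also when $\theta=0$. The levels above $J$ have total length at most $\theta_+\tau+O(\sigma L)$. The mirror argument below $J$ gives $\theta_-\in[0,1]$ with the corresponding properties. If Step 1 stopped because $|J|<d+3\sigma L$, then $L\le d+2\tau+O(\sigma L)$, and (9) follows.

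**Step 3: the levels inside the core.** Otherwise, $W(B_\pm)\le(e^{\sigma t}-1)W(J)$. Split $J$ as in (7). The function $g(\ell)=-\ln(Q(j_+)-Q(\ell))$ increases by at most $\ln2$ on $J^-$. For $[s,s+h]\subseteq J^-$,
$$r([s,s+h],B_+)\le g(s+h)-g(s)+\ln\Big(1+\frac{2W(B_+)}{W(J)}\Big)\le g(s+h)-g(s)+2\sigma t.\tag{15}$$
Let $U=J^-\cap(-\infty,j_+-d]$ and $U'=J^-\setminus U$. Let $\alpha$ and $\alpha'$ be the increases of $g$ on these two intervals, so that $\alpha+\alpha'\le\ln2$.

Take $h=(1-\theta_++c_1\sigma)\sigma d$, where $c_1$ is a sufficiently large absolute constant. Recall that $e^{-|B_+|}=\sigma$. If $\theta_+>0$, then (13) gives
$$h(1-e^{-|B_+|})+(d-h)(1-e^{-|C|})\ge(1+\sigma)\sigma d>\gamma t+4.$$
So whenever $[s,s+h]\subseteq U$ and (14) holds, Lemma B.2(d) forces $r([s,s+h],B_+)>t$. If $\theta_+=0$, the same conclusion holds for every such $s$, by Lemma B.2(c) with $h$ in place of $d$.

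In either case, (15) gives $g(s+h)-g(s)\ge(1-2\sigma)t$ on a set of $s$ of measure at least $|U|-h-\sigma L$. By (10), $(|U|-h-\sigma L)(1-2\sigma)t\le h\alpha$. That is,
$$|U|\le(1-\theta_+)\gamma\alpha+O(\sigma L).$$

The argument for $\theta_+=0$ does not involve $C$, so it also applies to $U'$ and gives $|U'|\le\gamma\alpha'+O(\sigma L)$. In addition, $|U'|\le d$. Averaging these two bounds with weights $1-\theta_+$ and $\theta_+$, and adding the bound on $|U|$, we obtain
$$|J^-|\le(1-\theta_+)\gamma\ln2+\theta_+d+O(\sigma L).$$
Hence $J^-$ and the levels above $J$ together have length at most
$$(1-\theta_+)\gamma\ln2+\theta_+(d+\tau)+O(\sigma L)\le\max\{\gamma\ln2,\ d+\tau\}+O(\sigma L).$$

The same bound holds for $J^+$ together with the levels below $J$. To see this, use $B_-$, $\theta_-$ and $g(\ell)=\ln(Q(\ell)-Q(j_-))$, and again split at $j_+-d$. Adding the two bounds proves (9), since $|J_0|=(1-o(1))L$.

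Thus (8) fails for every fixed $\kappa$ once $\Lambda$ is large, which is the claimed lower bound. ∎
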